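# Byzantine-Resilient Tracking by Memoryless Sign Rules: The Exact Gain Threshold on the Twin Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Liang, Cui, Liang and Huang proposed a twin layer (TL) on which agents estimate a moving leader, despite Byzantine attacks, from the signs of their relative states. This paper asks how well any common, memoryless, time-invariant rule can do with these signs. Comparisons are exact and solutions are those of Filippov. Consider the strongly $(2f+1)$-robust digraphs with at most $n$ non-pinned followers, where $n\ge3$, and with in-degree bound at least $2f+2$. A rule that tracks on all of them, with peak gain at most $M$, exists if and only if $M>(2n-1)u_{\max}$, where $u_{\max}$ bounds the leader's input. Every rule that treats the two directions alike fails, whatever its gain. A relay that rises slowly and falls $2n-1$ times faster succeeds and has the least worst-case settling time. For strongly $r$-robust digraphs with $r\ge2f+1$ and $n\ge3(r-2f)$, the exact threshold is found for every in-degree bound. Sampled-data versions are also proved.

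**Index Terms:** Byzantine attacks, leader tracking, resilient control, sign measurements, twin layer.

## I. Introduction

Resilient coordination of multi-agent systems requires the agents to agree although some of their neighbors lie. Mean-Subsequence-Reduced (MSR) algorithms achieve this on robust graphs by discarding extreme values [2], and strong robustness plays the same role in distributed estimation [3]. Finite-time resilient consensus was obtained in [4], and moving leaders were treated in [5], [6]. All of these protocols use the magnitudes of the received values.

Protocols that use only the sign of each relative state were studied in [7], and their resistance to uncooperative agents in [8], [9]. Their behavior is delicate, because a group of chattering agents can drift. Wei *et al.* [10] exhibited such sliding motions, including some caused by unequal relay levels. Li, Wang and Li [11] characterized the weighted digraphs on which the sum of signs reaches consensus, allowing the comparators to resolve ties independently. They also observed drifting waveforms in simulation. Gong *et al.* [1] combined the sum of signs with MSR trimming on a virtual TL. They stated that strong $(2f+1)$-robustness and a gain above $u_{\max}$ ensure tracking.

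However, these works analyze protocols of a prescribed form. They do not determine whether some use of the signs suffices on every strongly robust digraph, or what gain it would need. We answer both questions for memoryless rules shared by all non-pinned agents. The contributions are as follows.

1. The protocol of [1] can diverge on graphs with cycles. On a strongly 3-robust network of eight followers, one Byzantine agent makes every solution unbounded (Theorem 1).
2. An asymmetric relay, which knows the robustness level, $f$ and a bound on the network size, tracks in finite time on every strongly $(2f+1)$-robust digraph (Theorem 2).
3. For $n\ge3(r-2f)$, this relay has exactly the optimal gain threshold and worst-case settling time. The threshold jumps from $u_{\max}$ to $(2n/(r-2f)-1)u_{\max}$ when the in-degree bound reaches $2(r-f)$, and from that point on no symmetric rule works (Theorem 3 and Corollary 2). We know of no earlier such result, even for $f=0$.
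4. Under synchronous sampling, the relay's ultimate error is at most proportional to the sampling period. For $r=2f+1$, the gain obstruction persists at every sampling period (Theorem 4).

**Notations:** We write $x_+=\max\{x,0\}$. The all-ones vector is $\mathbf 1$, the convex hull is $\operatorname{co}$, and $\|\cdot\|$ is the maximum norm.

## II. Preliminaries

### A. Robust Graph Theory

The followers form a finite simple digraph, in which $\mathcal N_i$ is the set of in-neighbors of $i$. The pinned followers $\mathcal V_p$ observe the leader directly. The others form $\mathcal V_{np}$.

**Definition 1** ([1], [3]). The digraph is *strongly $r$-robust* with respect to $\mathcal V_p$ if every nonempty $S\subseteq\mathcal V_{np}$ contains an agent $i$ with $|\mathcal N_i\setminus S|\ge r$.

Equivalently, $\mathcal V_{np}$ can be listed so that each agent has at least $r$ in-neighbors that are pinned or listed earlier. To build the list, apply the definition repeatedly to the unlisted agents. For the converse, take the first listed member of $S$.

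### B. Nonsmooth Analysis

A *Filippov solution* of $\dot z=F(t,z)$ is a locally absolutely continuous function that satisfies, for almost every $t$,
$$\dot z\in H[F](t,z):=\bigcap_{\epsilon>0}\ \bigcap_{K\text{ null}}\overline{\operatorname{co}}\,F\big(t,B(z,\epsilon)\setminus K\big).$$
If $F$ is Borel and grows at most linearly in $z$, uniformly in $t$, solutions exist for all future time from every initial state [13]. Two facts follow from the definition.

- **(F1)** A non-strict linear inequality satisfied by $F(t,\cdot)$ almost everywhere near $z$ holds on $H[F](t,z)$.
- **(F2)** If $F(t,\cdot)$ is constant on an open set whose closure contains $z$, that constant belongs to the convex set $H[F](t,z)$.

## III. Problem Formulation

### A. System Model and Related Assumptions

Fix integers $f\ge0$ and $d\ge r\ge2f+1$, and put
$$k=r-2f,\qquad s=r-f=k+f.$$
Fix also an integer $n\ge k$. A network is *admissible* if it is strongly $r$-robust and has at most $n$ non-pinned agents, each of in-degree at most $d$.

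We first study one scalar channel of the TL, namely the velocity channel of [1]. The position channel is added in Corollary 1. Follower $i$ has twin state $z_i$ and error $e_i=z_i-z_0$.

**Assumption 1.** The leader obeys $\dot z_0=u_0(t)$, where $u_0$ is Borel and $|u_0|\le u_{\max}$.

Let $y_{ij}$ be the value that $i$ receives from $j$. The followers run
$$\dot z_i=\begin{cases}c_0\operatorname{sign}(z_0-z_i),& i\in\mathcal V_p,\\ \Phi\big((\operatorname{sign}(y_{ij}-z_i))_{j\in\mathcal N_i}\big),& i\in\mathcal V_{np},\end{cases}\tag{1}$$
with $c_0>u_{\max}$. The numbering of each agent's incoming links is part of the network.

**Definition 2.** A *sign rule* is any real function $\Phi$ on the sign vectors of length at most $d$. It may depend on $f,r,d,n,u_{\max}$. Its *peak gain* is $\max|\Phi|$. Let $\phi(a,b)$ be its value on $a$ entries $+1$ followed by $b$ entries $-1$. The rule is *symmetric* if $\phi(a,b)=-\phi(b,a)$ for all $a,b$.

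No monotonicity or permutation invariance is assumed. The sum of signs and the majority sign are symmetric. So is the protocol of [1] with unit weights, which reads
$$\dot z_i=c\,[(a_i-f)_+-(b_i-f)_+],\qquad i\in\mathcal V_{np},\tag{2}$$
where $a_i$ and $b_i$ count the received values above and below $z_i$.

### B. Byzantine Attack Model

As in [1], every twin runs the protocol, and the attack falsifies messages between followers.

**Assumption 2.** The $y_{ij}$ are Borel functions of time and state. For each $i$, at each time and state, $y_{ij}\ne z_j$ for at most $f$ indices $j\in\mathcal N_i$.

This includes $f$-local Byzantine attacks. The negative theorems need only a *ramp attack*, in which $f$ fixed pinned agents broadcast $1+\max_i z_i(0)+Lt$. Here $L$ bounds all speeds, so the false value stays above every follower. The mirror image of this attack is also called a ramp attack.

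### C. Problem Formulation

**Problem RTSR** (Resilient Tracking by Sign Rules). Given $M$, find $c_0$ and a sign rule of peak gain at most $M$ such that $e(t)\to0$ along every Filippov solution of (1), on every admissible network, under Assumptions 1 and 2. Among such designs, minimize the worst-case settling time over $\|e(0)\|\le E$. $\square$

## IV. Main Results

### A. Divergence of the Trimmed Sum of Signs

Trimming protects the highest agent from being pulled upward. It does not prevent the other agents from repeatedly overtaking it.

**Theorem 1.** Let $f\ge1$, $r\ge2f+1$, and let $m$ be an integer with
$$\theta:=fm-\tfrac12f(f+1)-\tfrac12s(s+1)>0.$$
There is a strongly $r$-robust network with $r$ pinned and $m$ non-pinned agents with the following property. For every $c>0$ and every initial state, a ramp attack makes every Filippov solution under (2) satisfy
$$\sum_{i\in\mathcal V_{np}}z_i(t)\ge\sum_{i\in\mathcal V_{np}}z_i(0)+c\theta t.$$

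**Proof.** The pinned agents hear only the leader. Of them, $f$ are Byzantine and $s$ are normal. Non-pinned agent $i\in\{1,\dots,m\}$ hears all other non-pinned agents, all Byzantine agents, and $(s+1-i)_+$ normal pinned agents. Since $f+(i-1)+(s+1-i)_+\ge r$, the network is strongly $r$-robust.

Let $a_i'=a_i-f$ count the truthful values above $z_i$. Then (2) becomes
$$\dot z_i/c=a_i'-b_i+\min\{b_i,f\}.$$
In $\sum_i(a_i'-b_i)$, the links between non-pinned agents cancel in pairs. The links from normal pinned agents contribute at least $-s(s+1)/2$. Outside a null set the states are distinct, and then
$$\sum_i\min\{b_i,f\}\ge\sum_{j=0}^{m-1}\min\{j,f\}\ge fm-\tfrac12f(f+1).$$
By (F1), $\sum_i\dot z_i\ge c\theta$ almost everywhere. $\blacksquare$

**Remark 1.** With $f=1$, $r=3$, $m=5$ and a constant leader, this contradicts [1, Theorem 2] as stated. Rule (2) with $c>u_{\max}$ does track on acyclic admissible networks, such as the example in [1]. There, the topologically first member of an extreme group of non-pinned agents hears truthful values from one side only, so the proof of Theorem 2 below applies. The counterexample arises from an acyclic admissible network by adding truthful links.

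### B. An Asymmetric Relay on the TL

Define
$$\rho=\begin{cases}1,& d<2s,\\ 2n/k-1,& d\ge2s.\end{cases}\tag{3}$$
Put $\Lambda_i=\operatorname{sign}(z_0-z_i)$ for pinned agents. For the others, put
$$\Lambda_i=\begin{cases}1,&\text{if at least }s\text{ received values exceed }z_i,\\-\rho,&\text{otherwise.}\end{cases}$$
The proposed protocol, of peak gain $\rho c$, is
$$\dot z_i=c\Lambda_i.\tag{4}$$
Falling by default resembles the decay used in dynamic max-consensus [12]. The drift caused by unequal relay levels, an obstacle in [10], is used here to overcome the attack.

**Lemma 1.** Let $d\ge2s$. Suppose that $S\subseteq\mathcal V_{np}$ and that $z_j\le z_i$ for all $i\in S$ and all followers $j\notin S$. Under Assumption 2, $\sum_{i\in S}\Lambda_i\le-|S|$.

**Proof.** Take the $\min\{k,|S|\}$ highest members of $S$, breaking ties arbitrarily. Each has at most $k-1$ followers strictly above it. It therefore receives at most $k-1+f=s-1$ larger values, and has $\Lambda_i=-\rho\le-1$. This settles the case $|S|\le k$. Otherwise,
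$$\sum_{i\in S}\Lambda_i\le|S|-k(1+\rho)=|S|-2n\le-|S|.\qquad\blacksquare$$

**Theorem 2.** Let $c>u_{\max}$. On every admissible network, under Assumptions 1 and 2, every Filippov solution of (4) satisfies
$$\|e(t)\|\le\big(\|e(0)\|-(c-u_{\max})t\big)_+.\tag{5}$$
This remains true if the links switch, Borel measurably in time, among admissible networks.

**Proof.** We use the usual maximum function [4], [10], [11]. The function $V=\|e\|$ is Lipschitz. Consider a time at which $V>0$, both $V$ and $z$ are differentiable, and the dynamics hold.

*Case 1: $S=\{i:e_i=V\}$ is nonempty.* For $i\in S$, the nonnegative function $V-e_i$ vanishes at this time, so $\dot V=\dot e_i$. All members of $S$ thus have a common velocity $v$. At all nearby states, they lie strictly above the leader and the other followers. We apply (F1) in three situations.

- If $S$ contains a pinned agent, then $v=-c$.
- If $S\subseteq\mathcal V_{np}$ and $d<2s$, some $i\in S$ has at least $r$ in-neighbors outside $S$. It receives at least $s$ smaller values, hence at most $d-s<s$ larger ones. Thus $v=-c$.
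- If $S\subseteq\mathcal V_{np}$ and $d\ge2s$, Lemma 1 gives $|S|v\le-c|S|$.

In each situation, $\dot V=v-u_0\le u_{\max}-c$.

*Case 2: $S=\{i:e_i=-V\}$ is nonempty.* Some $i\in S$ is pinned or has at least $r$ in-neighbors outside $S$. In the latter case it receives at least $s$ larger values at all nearby states. In both cases $\dot z_i=c$, so $\dot V=-\dot e_i\le u_{\max}-c$.

Hence $\dot V\le u_{\max}-c$ almost everywhere on $\{V>0\}$, which gives (5). Only the network present at the given time was used. $\blacksquare$

**Corollary 1.** Let the leader obey $\dot z_{0,1}=z_{0,2}$ and $\dot z_{0,2}=u_0$, with $|u_0|\le u_{\max}$. On an admissible network, run
$$\dot z_{i,1}=z_{i,2}+c_1\Lambda_{i,1},\qquad\dot z_{i,2}=c_2\Lambda_{i,2},$$
where $\Lambda_{i,l}$ is computed from channel $l$, and each channel satisfies Assumption 2. Let $c_1>0$ and $c_2>u_{\max}$, and let $E_l$ be the initial error norm of channel $l$. Then all errors vanish for
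$$t\ge T_2+\frac{E_1+E_2T_2/2}{c_1},\qquad\text{where }T_2=\frac{E_2}{c_2-u_{\max}}.$$

**Proof.** Let $V_l$ be the error norm of channel $l$. The preceding proof gives (5) for $V_2$. The term $z_{i,2}$ is continuous in the state, so it only translates the Filippov set. The same proof therefore gives $\dot V_1\le V_2-c_1$ almost everywhere on $\{V_1>0\}$. Thus $V_1(T_2)\le E_1+E_2T_2/2$, after which $V_1$ falls to zero at rate at least $c_1$. $\blacksquare$

### C. Optimality among All Sign Rules

**Theorem 3.** Let $d\ge2s$ and $n\ge3k$. Let $\Phi$ be a sign rule of peak gain at most $M$, and let $c_0>u_{\max}$. Put $\gamma=0$ if $\Phi$ is symmetric, and $\gamma=M/\rho$ otherwise. For every $E>0$, there are an admissible network, a constant leader input $\pm u_{\max}$, a ramp attack and a Filippov solution of (1) such that $\|e(0)\|=E$ and
$$\|e(t)\|\ge E-(\gamma-u_{\max})t\qquad\text{for all }t\ge0.\tag{6}$$

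**Proof.** Every network below has $f$ Byzantine and $s$ normal pinned agents. Each non-pinned agent numbers its links from Byzantine agents first, those from non-pinned agents next, and those from normal pinned agents last.

Place the pinned agents at $z_0$, all non-pinned agents at one point above $z_0$, and the ramp above them. For a strict ordering $\pi$ of the non-pinned agents, let $F_\pi$ be their velocity vector when they are slightly separated in that order. We say that the network *slides at velocity $v$* if $v\mathbf 1\in\operatorname{co}\{F_\pi\}$.

A slide with $v\ge-\gamma$ proves the theorem. Indeed, independently of $\pi$, the pinned agents can all be displaced upward or all downward. By (F2), the Filippov set then contains $(w\mathbf 1,v\mathbf 1)$ whenever $|w|\le c_0$, where the first block belongs to the pinned agents. Take $u_0=w=-u_{\max}$. This gives a solution in which the pinned errors are zero and the other errors equal $E+(v+u_{\max})t$, as long as this number is positive. If it reaches zero, continue the solution arbitrarily. Then (6) holds.

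Define the reflected rule by $\tilde\Phi(\sigma_1,\dots,\sigma_l)=-\Phi(-\sigma_l,\dots,-\sigma_1)$. Negating all signals and reversing the link numberings turns its solutions into solutions for $\Phi$. It therefore suffices to find a slide with $v\ge-\gamma$ for either rule. Suppose that neither has one. Write
$$p_+=\phi(s,f),\qquad p_-=\phi(f,s),\qquad p=\phi(s,s).$$
Reflection sends $(p_+,p_-,p)$ to $(-p_-,-p_+,-p)$.

*Step 1: $p_-<-\gamma$ and $p_+>\gamma$.* A single non-pinned agent that hears all $r$ pinned agents slides at velocity $p_-$. Hence $p_-<-\gamma$, and reflection gives the other inequality.

*Step 2: $|p|>\gamma$.* Suppose that $|p|\le\gamma$. By Step 1,
$$p=\alpha p_++(1-\alpha)p_-\qquad\text{for some }\alpha\in(0,1).$$
Reflection replaces $\alpha$ by $1-\alpha$, so we may assume $\alpha\le1/2$.

Take three groups $X,Y,Z$ of $k$ non-pinned agents each. Every member hears the $f$ Byzantine agents. In addition:

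- each member of $X$ hears all of $Z$ and the $s$ normal pinned agents;
- each member of $Y$ hears all of $X$ and $f$ normal pinned agents;
- each member of $Z$ hears all of $Y$ and $f$ normal pinned agents.

The in-degrees are $2s$, $r$ and $r$. Listing $X$, then $Y$, then $Z$ shows that the network is admissible. Consider three orderings of the groups.

| Ordering | Velocity of $X$ | Velocity of $Y$ | Velocity of $Z$ | Weight |
|---|---|---|---|---|
| $Y<X<Z$ | $p$ | $p_+$ | $p_-$ | $\alpha$ |
| $X<Z<Y$ | $p$ | $p_-$ | $p_+$ | $\alpha$ |
| $X<Y<Z$ | $p$ | $p_-$ | $p_-$ | $1-2\alpha$ |

Each velocity column has weighted mean $p$. The network slides at velocity $p\ge-\gamma$, a contradiction.

A symmetric rule has $p=0$, so Step 2 finishes that case. From now on, $\gamma=M/\rho$.

*Step 3: a rotating ring.* By Step 2 and reflection, assume $p>\gamma$. Index $n$ non-pinned agents modulo $n$. Agent $i$ hears all $r$ pinned agents and the agents $i+1,\dots,i+k$, the latter numbered in this order. Every in-degree is $r+k=2s$, and the network is admissible.

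In the ordering $z_1<\dots<z_n$, the agents $1,\dots,n-k$ see $s$ positive signs followed by $s$ negative signs. They have velocity $p$. The other $k$ agents have velocity at least $-M$. Now average over the $n$ cyclic shifts of this ordering. By rotational symmetry, all agents obtain the same mean velocity $v$, and
$$v\ge\frac{(n-k)p-kM}{n}>\frac{(n-k)\gamma-(2n-k)\gamma}{n}=-\gamma.$$
This is again a contradiction. $\blacksquare$

**Corollary 2.** Let $n\ge3(r-2f)$, and let $\rho$ be given by (3). Problem RTSR is solvable if and only if
$$M>\rho\,u_{\max}.$$
In that case, the least worst-case settling time over $\|e(0)\|\le E$ is exactly
$$T^*=\frac{E}{M/\rho-u_{\max}},$$
and (4) with $c=M/\rho$ attains it. If $d\ge2(r-f)$, no symmetric rule solves the problem, even when $u_{\max}=0$.

**Proof.** Theorem 2 gives sufficiency and the upper bound on $T^*$. For $d\ge2s$, the remaining claims follow from (6). For $d<2s$, start a non-pinned agent at distance $E$ above a leader with input $-u_{\max}$. Its error is at least $E-(M-u_{\max})t$. $\blacksquare$

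**Remark 2.** The factor $\rho$ is exactly the cost of discarding magnitudes. The rule of [4], which is $c$ times the sign of the trimmed sum of the real differences $y_{ij}-z_i$, satisfies (5) with peak gain $c=c_0$. To see this in the proof of Theorem 2, take $i\in S$ with $r$ in-neighbors outside $S$. After trimming, it retains a difference pointing toward the leader that is bounded away from zero. Its retained differences of the opposite sign are at most the spread of $S$, which is arbitrarily small at nearby states.

**Remark 3.** Lemma 1 needs the truthful comparisons to be consistent with one ordering, as they are on a synchronous digital TL. This requirement cannot be removed. Suppose that each comparator may resolve ties independently, as in [11], and let $d\ge2s$ and $n>k$. By reflection, assume $p\ge0$. Every agent of the ring can then see all its ring neighbors above it and move at velocity $p$, so no sign rule tracks.

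### D. Sampled-Data Implementation

Let the followers compare values at the common times $\ell h$, where $h>0$, and hold their velocities in between. Write $e[\ell]=e(\ell h)$. No generalized notion of solution is needed.

**Theorem 4.** Suppose that Assumptions 1 and 2 hold.

(a) On a fixed admissible network, the sampled relay (4) with $c>u_{\max}$ satisfies
$$\|e[\ell]\|\le\frac{3n(\rho c+u_{\max})^2}{c-u_{\max}}\,h\qquad\text{for all large }\ell.$$

(b) Let $r=2f+1$, $d\ge2f+2$ and $n\ge3$. Suppose that $\Phi$ is symmetric or has peak gain at most $(2n-1)u_{\max}$. For all $h,E>0$, there are an admissible network, a leader input, a ramp attack and an initial state such that $\|e[\ell]\|\ge E$ for every $\ell$.

**Proof.** (a) Put $\eta=h(\rho c+u_{\max})$ and $\delta=h(c-u_{\max})\le\eta$. Each one-step change $\Delta e_i$ has magnitude at most $\eta$. Hence, if from some step on $\Delta e_i\ge\delta$ whenever $e_i<-A$, then eventually $e_i\ge-A-\eta$.

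This observation and its mirror image give $|e_i|\le\eta$ eventually for the pinned agents. List the other agents as in Section II-A. By induction, the $j$th agent eventually has $\Lambda_i=1$ whenever $e_i<-j\eta$, and so eventually satisfies $e_i\ge-(j+1)\eta$. If $d<2s$, the mirrored induction gives $e_i\le(j+1)\eta$. These bounds suffice, because $(n+1)\eta\le3n\eta^2/\delta$.

It remains to bound the errors from above when $d\ge2s$. Once the pinned errors are at most $\eta$, set $w_i=(e_i-\eta)_+$ and $W=\sum_{i\in\mathcal V_{np}}w_i^2$. Sort the agents with $w_i>0$ in decreasing order. Lemma 1 gives $\sum_{i\in S}\Delta e_i\le-\delta|S|$ for every initial segment $S$. Summation by parts yields
$$\sum_iw_i\Delta e_i\le-\delta\sum_iw_i\le-\delta\sqrt W.$$
Since $(x+y)_+^2\le x_+^2+2x_+y+y^2$, we obtain
$$\Delta W\le-2\delta\sqrt W+n\eta^2.$$
Let $R=n\eta^2/\delta$. When $W\ge R^2$, it falls by at least $n\eta^2$. Otherwise it rises by at most $n\eta^2\le R^2$. Eventually $W\le2R^2$, and so $e_i\le\eta+\sqrt2R\le3R$.

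(b) Here $k=1$ and $\gamma\le u_{\max}$. After a possible reflection, one of the three steps in the proof of Theorem 3 produces a slide with $v\ge-\gamma$. Take $u_0=-u_{\max}$ and start the pinned agents at $z_0$. Their errors remain at most $h(c_0+u_{\max})$ in magnitude.

We construct an orbit of the non-pinned agents, assuming that the pinned agents stay below them, on which every state is at least $v\ell h-C$ for a constant $C$. Translating this orbit far enough upward then justifies the assumption and proves the claim.

In Step 1, the single agent moves at constant velocity $v$.

In Step 2, put $a=h(p_+-p)$ and $b=h(p-p_-)$. Since $\alpha\le1/2$, we have $a\ge b>0$. Define
$$\xi_{\ell+1}=\begin{cases}\xi_\ell+a,&\xi_\ell<0,\\ \xi_\ell-b,&\xi_\ell>0.\end{cases}$$
If $a>b$, choose $\xi_0\in(0,a)\setminus(a\mathbb Z+b\mathbb Z)$ and $\beta=b$. If $a=b$, choose $\xi_0=a/2$ and $\beta=3a/4$. In both cases $0<\beta<a$, and $\xi_\ell\ne0$ and $\xi_\ell>-\beta$ for all $\ell$. Set
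$$z_X[\ell]=p\ell h,\qquad z_Y[\ell]=p\ell h+\xi_{\ell+1},\qquad z_Z[\ell]=p\ell h+\xi_\ell+\beta.$$
Then $z_Z>z_X$ always, so $X$ has velocity $p$. Agent $Y$ is below $X$ exactly when $\xi_{\ell+1}<0$. Finally, $z_Y-z_Z$ equals $a-\beta>0$ when $\xi_\ell<0$, and $-b-\beta<0$ when $\xi_\ell>0$. All three increments therefore agree with the rule.

In Step 3, the highest agent has velocity $q=\phi(f,s+1)$, and $v=((n-1)p+q)/n$. If $q<p$, start with $z_1<\dots<z_n$ at equal spacing $h(p-q)/n$. After one step, the former highest agent lies exactly one spacing below the former lowest. The configuration thus repeats with cyclically shifted labels, translated by $hv$. If $q\ge p$, the order $z_1<\dots<z_n$ is preserved and all velocities are at least $p>\gamma$, so we use $p$ in place of $v$. $\blacksquare$

## V. Numerical Example

Take $f=1$, $r=3$, $n=5$, $d=7$ and $u_{\max}=1$, so that $\rho=9$. On the eight-follower network of Theorem 1, protocol (2) makes the mean non-pinned state grow at rate at least $c/5$. Relay (4) with $c=2$ removes an initial error of $10$ by time $10$, on this network and on every other admissible one.

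The effect of the falling speed can be checked by hand on the five-agent ring of Step 3. Let $h=1$, and let the relay rise at speed $2$ and fall at speed $D$. States are measured from a point far above the leader.

| $D$ | State at step 0 | State at step 1 | Velocity of the group |
|---|---|---|---|
| $3$ | $(0,1,2,3,4)$ | $(2,3,4,5,1)$ | $+1$ |
| $8$ | $(0,2,4,6,8)$ | $(2,4,6,8,0)$ | $0$ |
| $18$ | $(0,4,8,12,16)$ | $(2,6,10,14,-2)$ | $-2$ |

In every row, the highest agent moves toward the leader at each step. The group does so only in the last row, where it descends at exactly the speed $c$ guaranteed by Lemma 1.

## VI. Conclusion

This paper has determined the optimal gain threshold and settling time of common memoryless sign rules on strongly $r$-robust networks, for $n\ge3(r-2f)$ and exact comparisons. When the in-degree bound is below $2(r-f)$, any peak gain above $u_{\max}$ suffices. From that bound on, the rule must be asymmetric and the threshold is multiplied by $2n/(r-2f)-1$. Whether internal memory can remove this factor while preserving exact tracking is left open.
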